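# Second-Order Optimal Bandit Change-Point Detection Under Sampling Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many monitoring systems can read only $q$ of their $K$ data streams at a time, yet must quickly detect a change in an unknown set of $s$ streams. Zhang and Mei proposed the Thompson-Sampling-Shiryaev-Roberts-Pollak (TSSRP) algorithm for this task. They bounded its average run length, left its delay open, and conjectured first-order optimality. We find the exact asymptotic run length and bound the delay uniformly over the change time. The conjecture holds if and only if $\min(s,q)=1$ and the affected streams are equally informative. We then keep the sampling policy and replace the stopping rule. Without knowing $s$, the new scheme is optimal up to an additive constant whenever $s\le q$ or the affected streams are equally informative. No scheme with this property can be even first-order optimal at any other affected set. For homogeneous streams and $s\le(q+1)/2$, our remainder has the optimal order $K/q$.

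## 1 Introduction

In sensor networks, manufacturing and disease surveillance, limits on power, bandwidth or laboratory capacity often prevent a monitor from reading all of its data. The monitor must then decide where to look as well as when to raise an alarm.

The TSSRP algorithm of Zhang and Mei (2023) reads the $q$ streams with the largest randomized Shiryaev-Roberts statistics. It stops when a sum of the largest statistics reaches a threshold $A$. Their main guarantee places the average run length (ARL) to false alarm between $A/K$ and $O(A)$. They also show that a sensor stays on an affected stream with positive probability. They pose delay bounds as an open problem and conjecture first-order asymptotic optimality in a general setting.

With fully observed data, mixture rules detect a change in an unknown subset of streams (Xie and Siegmund, 2013) and can be second-order optimal (Fellouris and Sokolov, 2016). Under sampling control, Gopalan et al. (2021) and Mei and Yakir (2025) give lower bounds on the delay. Veeravalli et al. (2024) and Huang et al. (2026) give first-order optimal schemes. Xu et al. (2021) prove second-order optimality for one sensor and one affected stream. Chaudhuri et al. (2024) extend that scheme to groups of streams, with a bounded remainder. Their optimality result requires each affected group to have a single known post-change law and the same information, so it does not cover an unknown affected subset when $q\ge2$. The optimality results of Veeravalli et al., Xu et al. and Chaudhuri et al. use versions of Lorden's criterion. We use Pollak's criterion, as Zhang and Mei do.

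The closest analysis of a TSSRP-type policy is by Doss and Zhu (2026). They bound the delay of Thompson and greedy rules based on Shiryaev statistics, for one sensor, one affected stream and a change at the start. Their bound on the samples taken from unaffected streams diverges in the Shiryaev-Roberts limit, and they note that delay bounds for TSSRP are still lacking.

We make three contributions.

1. We replace the ARL bounds by an asymptotic equality, bound the delay of TSSRP, and determine exactly when the conjecture holds.
2. We combine TSSRP sampling with a mixture stopping rule. To our knowledge, this is the first scheme shown to be second-order optimal with several sensors and an unknown number of affected streams.
3. We prove lower bounds for all schemes. They show that our class of affected sets cannot be enlarged, and that our remainder has the right order for sparse changes.

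Section 2 formulates the problem and recalls TSSRP. Section 3 presents the new rule and the theorems, and Section 4 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Backgrounds

### 2.1 Problem Formulation

The observations $X_{k,t}$, for $1\le k\le K$ and $t\ge1$, are independent. Under $P_\infty$, $X_{k,t}$ has density $f_{k,0}$. Under $P_{B,\nu}$, it has density $f_{k,1}$ if $k\in B$ and $t\ge\nu$, and $f_{k,0}$ otherwise. The densities are known, while the nonempty set $B$ and the time $\nu$ are not. Put
$$\Lambda_{k,t}=\frac{f_{k,1}(X_{k,t})}{f_{k,0}(X_{k,t})},\qquad I_k=\int f_{k,1}\log\frac{f_{k,1}}{f_{k,0}}.$$

The pairs $(f_{k,0},f_{k,1})$ belong to a fixed finite collection, which is no restriction for fixed $K$. In each pair the two laws are distinct and mutually absolutely continuous. The log-likelihood ratio is non-arithmetic and has a finite second moment under both laws.

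A scheme selects a layout $S_t$ of $q<K$ streams to observe at time $t$, using past observations and independent randomization. Let $\mathcal F_t$ be the history through the observations at time $t$, excluding the randomization that selects $S_{t+1}$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(S_{t+1})$. The alarm time $T\ge1$ is an $(\mathcal F_t)$-stopping time. For convenience, sampling continues after $T$. The goal is to minimize
$$D_B(T)=\sup_{\nu:\,P_\infty(T\ge\nu)>0}E_{B,\nu}(T-\nu\mid T\ge\nu)$$
subject to
$$E_\infty T\ge\gamma. \tag{1}$$

We write
$$s=|B|,\qquad m=\min(s,q),\qquad \ell_s=\frac{K}{(q-s)^++1},\qquad d_t=m-|B\cap S_t|.$$
Thus $d_t$ counts the informative observations lost at time $t$. Among the numbers $I_k$, $k\in B$, let $I_B^+$ be the largest, $I_B^-$ the $m$th smallest, and $I_B$ the sum of the $m$ largest.

Let $D_B^*(\gamma)$ be the infimum of $D_B$ under (1), allowing schemes that know $B$. Theorem 5 shows that $D_B^*(\gamma)=\log\gamma/I_B+O(1)$. A family of schemes satisfying (1) is *first-order optimal at $B$* if $D_B/D_B^*\to1$ as $\gamma\to\infty$. It is *second-order optimal at $B$* if $D_B-D_B^*=O(1)$.

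### 2.2 The TSSRP Algorithm

Let $\delta_{k,t}=\mathbf 1\{k\in S_t\}$. Starting from $R_{k,0}=0$ and $L_{k,0}=1$, TSSRP updates
$$R_{k,t}=(1+R_{k,t-1})\Lambda_{k,t}^{\delta_{k,t}},\qquad L_{k,t}=L_{k,t-1}\Lambda_{k,t}^{\delta_{k,t}}.$$
With $L_{k,u:t}=L_{k,t}/L_{k,u-1}$, we have $R_{k,t}=\sum_{u=1}^tL_{k,u:t}$.

At each time $t\ge1$, a fresh vector $(\tilde R_{k,t})_k$ is drawn from a prior $G$. The layout $S_{t+1}$ consists of the $q$ streams with the largest values of $R_{k,t}+L_{k,t}\tilde R_{k,t}$. The first layout and the tie-breaking rule are arbitrary. For a fixed $1\le r\le K$, the alarm time is
$$T_A=\inf\Big\{t\ge1:\sum_{k=1}^rR_{(k),t}\ge A\Big\},$$
where $R_{(1),t}\ge\dots\ge R_{(K),t}$.

We assume that $G$ is supported on $[0,\kappa-1]^K$ for some $\kappa\ge1$. This covers all four priors used by Zhang and Mei, including the greedy choice $\tilde R\equiv0$.

Positive constants $c,C,C_0$ depend only on $\kappa$ and the collection of densities. In particular, they do not depend on $K,q,r,B,\nu$ or the thresholds. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to a growing threshold with $K$ fixed.

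## 3 Bandit Change-Point Detection

### 3.1 Methodology Development

The sum in $T_A$ is at most $r$ times its largest term, so it grows at the exponential rate of a single stream. To use several affected streams, we multiply their likelihood ratios over a common time interval. Define
$$M_{u,t}=\sum_{i=0}^{\lfloor\log_2K\rfloor}2^{-i-1}\prod_{k=1}^K\frac{K+2^iL_{k,u:t}}{K+2^i}$$
and, for an integer window length $w$,
$$T^{\rm mix}=\inf\Big\{t\ge1:\sum_{u=\max(1,t-w+1)}^tM_{u,t}\ge\gamma\Big\}.$$

Our scheme samples exactly as TSSRP does and stops at $T^{\rm mix}$. The product form comes from Xie and Siegmund (2013) and Fellouris and Sokolov (2016), and the window follows Lai (1998). The sum over $i$ adapts to the unknown $s$. Each step takes on the order of $Kw\log K$ operations.

### 3.2 Choice of Parameters

**Choice of $w$.** With $C_0$ a sufficiently large constant, we require
$$C_0\{\log^2(K\gamma)+K/q\}\le w\le\sqrt\gamma/2. \tag{2}$$
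For example, $w=\lceil\log^3\gamma\rceil$ works for fixed $K$ and large $\gamma$.

**Choice of $A$.** The value $A=K\gamma$ satisfies (1) (Zhang and Mei, 2023, Theorem 2). A sharper choice uses renewal theory. Consider the random walk whose increments have the post-change law of $\log\Lambda_{k,t}$. Its overshoot over a level $x$ converges in distribution, as $x\to\infty$, to a variable $\chi_k$ with a density (Siegmund, 1985, Chapter VIII). Put $\zeta_k=Ee^{-\chi_k}$. By Theorem 1, the threshold $A=\gamma\sum_k\zeta_k$ gives an ARL asymptotic to $\gamma$.

### 3.3 Theoretical Properties

We begin with false alarms. The next theorem extends the single-stream formula of Pollak (1987).

**Theorem 1 (Average run length).** *As $qA/K^3\to\infty$, uniformly in $K,q,r$ and $G$,*
$$E_\infty T_A=(1+o(1))\frac{A}{\sum_{k=1}^K\zeta_k}.$$

The leading term does not depend on the number of sensors, the prior or $r$. Next we give quantitative forms of the two layout theorems of Zhang and Mei.

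**Theorem 2 (Sensor layouts).** *TSSRP sampling has the following properties.*

*(a) For all $k$ and $t$, $E_\infty\inf\{i\ge1:k\in S_{t+i}\}\le CK/q$.*

*(b) For all $B$ and $\nu$, $E_{B,\nu}\sum_{t\ge\nu}d_t\le Cm\ell_s$.*

*(c) If $s\ge q$, the layout is eventually constant, $P_{B,\nu}$-almost surely. Every $q$-subset of $B$ is the final layout with positive probability.*

These properties lead to bounds on the delay.

**Theorem 3 (Delay of TSSRP).** *Let $A\ge C_0K^3/q$.*

*(a) If $s\le q$, then $D_B(T_A)\le\log A/I_B^++CK/(q-s+1)$.*

*(b) If $s>q$, then $D_B(T_A)\le\log A/I_B^-+O(1)$.*

*(c) For every $B$, $\liminf_{A\to\infty}D_B(T_A)/\log A\ge1/I_B^+$. The inequality is strict if $I_B^-<I_B^+$.*

**Corollary 1 (The conjecture of Zhang and Mei).** *If $m=1$ and the $I_k$, $k\in B$, are equal, then TSSRP with $A=K\gamma$ is second-order optimal at $B$. At every other $B$, no thresholds satisfying (1) make it first-order optimal.*

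For homogeneous streams, the delay of TSSRP is therefore asymptotically $\min(s,q)$ times the optimum. The mixture rule removes this factor.

**Theorem 4 (Second-order optimality).** *Assume (2). Then $E_\infty T^{\rm mix}\ge\gamma$. Moreover,*
$$D_B(T^{\rm mix})\le\frac{\log\gamma+\log\binom Ks}{I_B}+\frac{CK}{(q-s)^++1}$$
*for every $B$ such that $s\le q$ or the $I_k$, $k\in B$, are equal. The scheme is second-order optimal at all these sets simultaneously.*

For homogeneous streams, Theorem 4 covers every nonempty $B$. Our last theorem shows how little can be improved.

**Theorem 5 (Lower bounds for all schemes).**

*(a) For all $B$ and $\gamma>1$, $|D_B^*(\gamma)-\log\gamma/I_B|\le C$.*

*(b) Suppose that $I_k=I$ for all $k$, and let $s\le q$. For all sufficiently large $\gamma$, every scheme satisfying (1) has*
$$\max_{|B|=s}D_B(T)\ge\frac{\log\gamma+\log\binom Ks}{sI}+\frac K{4q}-C.$$

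*(c) Suppose that $s>q$ and the $I_k$, $k\in B$, are not all equal. Let $Q$ consist of $q$ least informative streams of $B$. A family of schemes that is second-order optimal at $Q$ is not first-order optimal at $B$.*

For homogeneous streams and $s\le(q+1)/2$, Theorem 4 and part (b) agree up to an additive $C$ and the constant multiplying $K/q$. When $s=1$, Theorem 3(a) shows that TSSRP itself attains this order. By part (c), a scheme that is second-order optimal at all the sets of Theorem 4 fails to be first-order optimal at every remaining set.

## 4 Conclusions and Discussion

TSSRP sampling loses only a bounded expected number of informative observations after a change. For homogeneous streams, the failure of the conjecture is due entirely to the stopping rule. For heterogeneous streams with $s>q$, the sensors can also settle on weak streams. Theorem 5(c) shows that some first-order loss at these sets is unavoidable if one wants second-order optimality at the others.

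Two questions remain. We have shown that the remainder $\ell_s$ has the right order only for sparse changes, and we do not expect it to be sharp when $s$ is close to or above $q$. We have also assumed known, independent distributions, and it would be useful to relax this.

## Appendix A: Missing Proofs

### A.1 Three Lemmas

Let $\rho<1$ be the largest value of $\int\sqrt{f_0f_1}$ over the collection, and put $\eta=(1-\rho)/2$. Write $E_0$ and $E_1$ for expectation over one pre-change or post-change observation. Then
$$E_0\Lambda=E_1\Lambda^{-1}=1,\qquad E_0\Lambda^{1/2}=E_1\Lambda^{-1/2}\le\rho.$$

The first lemma is a standard passage estimate, stated for adaptively chosen streams.

**Lemma 1.** *Let $W_i$, $i\ge0$, be the partial sums of post-change log-likelihood ratios from streams $k_1,k_2,\dots$, each chosen before its observation is seen. For $b>0$, let*
$$\sigma=\inf\{i:W_i\ge b\},\qquad\sigma^*=\sup\{i:W_i<b\}.$$
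*Then, conditionally on the history before the walk starts,*
$$E(W_\sigma-b)\le C,\qquad E\sum_{i=1}^{\sigma^*}I_{k_i}\le b+C.$$

*Proof.* The process $\rho^{-i}e^{-W_i/2}$ is a supermartingale. Hence, conditionally on the past at any finite stopping time $\tau$,
$$P(W_{\tau+i}-W_\tau\le x)\le e^{x/2}\rho^i. \tag{3}$$
It follows that $E\sigma<\infty$ and $E(\sigma^*-\sigma)^+\le\sum_ii\rho^i$. It also follows that the expected number of visits to any unit interval is at most $C$.

Let $\psi(x)$ be the sum of $E_1(\log\Lambda-x)^+$ over the collection. By the second-moment assumption,
$$E(W_\sigma-b)\le\sum_{i\ge0}E[\psi(b-W_i);W_i<b]\le C\sum_{j\ge0}\psi(j)<\infty.$$
Finally, optional stopping gives $E\sum_{i\le\sigma}I_{k_i}=EW_\sigma$. ∎

Put $Y_{k,t}=1+R_{k,t}$, so that $Y_{k,t}=1+Y_{k,t-1}\Lambda_{k,t}^{\delta_{k,t}}$. We have $L_{k,t}\le R_{k,t}$ for $t\ge1$, and all $Y_{k,0}$ are equal. TSSRP sampling therefore satisfies
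$$Y_{j,t-1}\le\kappa Y_{k,t-1}\qquad(k\in S_t,\ j\notin S_t). \tag{4}$$

For a scale $\ell\ge1$, let $v(y)=\sqrt{1+y/\ell}$ and $h=1/v$. Inequality (4) also holds with $v(Y)$ in place of $Y$. The function $v$ is concave in $y$, and $h$ is concave in $1/y$. Hence
$$E_0v(y\Lambda)\le v(y),\qquad E_1h(y\Lambda)\le h(y),\qquad v(y+1)\le v(y)+\frac1{2\ell}. \tag{5}$$
If $v(y)\ge1/\eta$, we have the stronger bounds
$$E_0v(y\Lambda)\le1+\rho v(y)\le(1-\eta)v(y),\qquad E_1h(y\Lambda)\le\frac{\rho}{\sqrt{v(y)^2-1}}\le(1-\eta)h(y). \tag{6}$$
The last inequality uses $\rho=1-2\eta\le(1-\eta)\sqrt{1-\eta^2}$.

The second lemma controls the state at the change time. Define
$$U_t=\sum_{k=1}^K\sqrt{1+qY_{k,t}/K}.$$
Note that $U_t\ge K$ and $U_t^2\ge(q/K)\sum_kR_{k,t}$.

**Lemma 2.** *For all $t$, $E_\infty U_t\le CK$. Moreover, $E_\infty(U_t\mid T>t)\le CK$ if $T=T_A$ with $A\ge C_0K^3/q$, or if $T=T^{\rm mix}$ and (2) holds.*

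*Proof.* Take $\ell=K/q$ and $\beta=\eta q/(\kappa K)$. By (4), $\sum_{k\in S_t}v(Y_{k,t-1})\ge qU_{t-1}/(\kappa K)$. Then (5) and (6) give
$$E_\infty(U_t\mid\mathcal G_{t-1})\le U_{t-1}+\frac q2-\sum_{k\in S_t}\{\eta v(Y_{k,t-1})-1\}\le(1-\beta)U_{t-1}+2q.$$
Put $\bar U=4q/\beta=4\kappa K/\eta$, so that $U_0\le\bar U$. Induction gives $E_\infty U_t\le\bar U$.

For the conditional bound, suppose that $E_\infty(U_{t-1}\mid T>t-1)\le\bar U$. Then
$$E_\infty(U_t\mid T\ge t)\le(1-\beta/2)\bar U. \tag{7}$$
On $\{T_A=t\}$ we have $U_t\ge\sqrt{qA/K}\ge\bar U$. Removing this event from (7) leaves an event of positive probability on which the conditional mean is at most $\bar U$. This completes the induction for $T_A$.

For $T=T^{\rm mix}$, it suffices by (7) to show that $P_\infty(T=t\mid T\ge t)\le\beta/2$. We show by induction that this hazard is at most $2w/\gamma$. Let $t_0=\max(1,t-w+1)$. Since $E_\infty(M_{u,t}\mid\mathcal F_{u-1})\le1$,
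$$\gamma P_\infty(T=t)\le\sum_{u=t_0}^tE_\infty(M_{u,t};T\ge u)\le wP_\infty(T\ge t_0).$$
The bounds on the earlier hazards give
$$P_\infty(T\ge t)\ge(1-2w^2/\gamma)P_\infty(T\ge t_0)\ge\tfrac12P_\infty(T\ge t_0).$$
So the hazard at $t$ is at most $2w/\gamma$. By (2), $2w/\gamma\le1/(2w)\le\beta/2$. ∎

The third lemma is the main estimate. Its proof multiplies a potential for the unaffected streams by one for the affected streams.

**Lemma 3.** *If $s\le q$, let $B'$ be any singleton in $B$ and let $j=1$. If $s>q$, let $B'=B$ and $j=q$. Put $d_t'=j-|B'\cap S_t|$. Then*
$$E_{B,\nu}\Big(\sum_{t\ge\nu}d'_t\,\Big|\,\mathcal F_{\nu-1}\Big)\le Cj\ell_sU_{\nu-1}/K.$$

*Proof.* All expectations are conditional on $\mathcal F_{\nu-1}$. Put $n=(q-s)^++1$ and $\ell=\ell_s=K/n$. In both cases, $|B'|\le\ell$ and at least $nd'_t$ unaffected streams are observed at time $t$. Define
$$V_t=\sum_{k\notin B}v(Y_{k,t}),\qquad H_t=\min_{Q\subseteq B',\,|Q|=j}\ \sum_{k\in Q}h(Y_{k,t}).$$
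By (5), each $h(Y_{k,t})$ with $k\in B$ is a supermartingale in $[0,1]$. Hence $E(H_t\mid\mathcal G_{t-1})\le H_{t-1}$. Given $\mathcal G_{t-1}$, the variables $V_t$ and $H_t$ are independent. Therefore
$$E(V_tH_t\mid\mathcal G_{t-1})\le V_{t-1}H_{t-1}+g_tH_{t-1}, \tag{8}$$
where $g_t=E(V_t\mid\mathcal G_{t-1})-V_{t-1}\le n/2$.

*Two summable quantities.* Call stream $k$ *high* at step $t$ if $v(Y_{k,t-1})\ge\kappa/\eta$, and *low* otherwise. For a low affected stream, $Y_{k,t-1}\Lambda_{k,t}^{\delta_{k,t}}\le C\ell$ with conditional probability at least $1/2$. On that event, adding $1$ reduces $h$ by at least $c/\ell$. The supermartingale $h(Y_{k,t})$ thus has drift at most $-c/\ell$ while $k$ is low. So each affected stream is low for at most $C\ell$ steps in expectation.

Let $Q_t$ attain the minimum in $H_{t-1}$, and let $a_t$ count its low members. This is at most the number of low members of any fixed $j$-subset of $B'$. Hence
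$$E\sum_{t\ge\nu}a_t\le Cj\ell.$$
Let $a'_t$ be the sum of $h(Y_{k,t-1})$ over those $k\in B'\cap S_t$ with $v(Y_{k,t-1})\ge1/\eta$. By (6),
$$E\sum_{t\ge\nu}a'_t\le|B'|/\eta\le C\ell.$$

*Blocked steps.* Call step $t$ *blocked* if $d'_t\ge1$ and some high $k\in Q_t$ is unobserved. Write $v_k=v(Y_{k,t-1})$. By (4), every observed stream then has $v\ge v_k/\kappa\ge1/\eta$. By (6),
$$g_t\le\frac n2-\frac{\eta nd'_tv_k}{\kappa}\le-\frac{\eta nd'_tv_k}{2\kappa}.$$
Since $H_{t-1}\ge1/v_k$, we obtain $g_tH_{t-1}\le-\eta nd'_t/(2\kappa)$.

*Other steps.* At an unblocked step,
$$d'_t\le a_t,\qquad H_{t-1}\le a_t+a'_t.$$
This is immediate if all high members of $Q_t$ are observed. Otherwise $d'_t=0$, so $j$ members of $B'$ are observed. By (4), all of them have $v\ge1/\eta$, and hence $H_{t-1}\le a'_t$.

Summing (8) and using $V_tH_t\ge0$ gives
$$\frac{\eta n}{2\kappa}E\sum_{t\text{ blocked}}d'_t\le jV_{\nu-1}+\frac n2E\sum_{t\ge\nu}(a_t+a'_t).$$
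Thus $E\sum_td'_t\le Cj(V_{\nu-1}+K)/n$. Since $n\le q$, both $V_{\nu-1}$ and $K$ are at most $U_{\nu-1}$. ∎

When $s\le q$, we may sum Lemma 3 over the singletons of $B$. Together with Lemma 2, this gives, for every $B$ and either stopping rule in that lemma,
$$\sup_\nu E_{B,\nu}\Big(\sum_{t\ge\nu}d_t\,\Big|\,T\ge\nu\Big)\le Cm\ell_s. \tag{9}$$

### A.2 Proofs for Theorem 2 and Theorem 3

*Proof of Theorem 2.* Part (b) is the unconditional version of (9), with the same proof. The waiting time in (a) has the same law under $P_\infty$ and $P_{\{k\},t+1}$. So (a) follows from (b) with $s=1$.

For (c), the case $s=q$ follows from (b). Let $s>q$, and fix a $q$-subset $Q$ of $B$. By (b), the event $\{S_t=Q\text{ for all }t>n\}$ has positive $P_{Q,\nu}$-probability for some $n$. This event is determined by the randomization, the streams in $Q$, and the first $n$ values of the other streams. On that $\sigma$-field, $P_{Q,\nu}$ and $P_{B,\nu}$ are equivalent. So the event has positive $P_{B,\nu}$-probability.

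It remains to show that the layout settles. Call a step $t\ge\nu$ *good* if $t\ge2$ and $P_{B,\nu}(S_t\subset B\mid\mathcal F_{t-1})\ge1/2$. For $t\ge2$,
$$\mathbf 1\{t\text{ is not good}\}\le2E_{B,\nu}(d_t\mid\mathcal F_{t-1}). \tag{10}$$
We claim that there is $p_*>0$, which may depend on $K$, such that at every good step
$$P_{B,\nu}(S_t\subset B\text{ and }S_u=S_t\text{ for all }u\ge t\mid\mathcal F_{t-1})\ge p_*. \tag{11}$$

At a good step, some $Q\subset B$ is selected with conditional probability at least $p=2^{-K-1}$. Let $\mathcal E$ be the set of $x\in[0,\kappa-1]^K$ such that, at time $t-1$, every index $R_k+L_kx_k$ in $Q$ is at least every index outside $Q$. Then $G(\mathcal E)\ge p$. For fixed $x$, an index $z$ becomes $(z+1)\Lambda$ if its stream is observed, and $z+1$ otherwise.

Choose $\lambda>1$ and $p_0>0$ such that every post-change likelihood ratio is at least $\lambda$ with probability at least $p_0$. Consider the event that:

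- $S_t=Q$;
- $\Lambda_{k,u}\ge\lambda$ for all $k\in Q$ and $t\le u<t+n$;
- the next $n-1$ prior draws lie in $\mathcal E$.

This event has conditional probability at least $(pp_0^q)^n$. On it, the layout equals $Q$ for $n$ steps.

Put $W_{k,i}=\sum_{u=t}^{t+i-1}\log\Lambda_{k,u}$. Suppose that the layout first leaves $Q=S_t$ at step $t+i$. Applying (4) twice, we find $k\in Q$ and $j\notin Q$ with
$$Y_{k,t-1}e^{W_{k,i}}\le Y_{k,t+i-1}\le\kappa(Y_{j,t-1}+i)\le\kappa(\kappa+i)Y_{k,t-1}.$$
Such a departure therefore implies the event
$$F_i=\Big\{\min_{k\in Q}W_{k,i}\le\log(\kappa(\kappa+i))\Big\}. \tag{12}$$
Given the $n$ favorable steps, (3) bounds the probability of $\bigcup_{i\ge n}F_i$ by
$$q\lambda^{-n/2}\sum_{i\ge n}\sqrt{\kappa(\kappa+i)}\,\rho^{i-n}.$$
This is at most $1/2$ for a large fixed $n$, which proves (11).

By (10) and (b), all but finitely many steps are good. Lévy's zero-one law and (11) now show that the layout is almost surely eventually constant. ∎

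*Proof of Theorem 3.* In (a) and (b), we work under $P_{B,\nu}(\cdot\mid T_A\ge\nu)$.

(a) Choose $k\in B$ with $I_k=I_B^+$. By Lemma 3, this stream is observed infinitely often. Apply Lemma 1 to its post-change observations with $b=\log A$. Since $R_{k,t}\ge L_{k,\nu:t}$, it is observed at most $\sigma^*$ times during $[\nu,T_A)$. Hence
$$T_A-\nu\le\sigma^*+\sum_{t\ge\nu}\mathbf 1\{k\notin S_t\}.$$
Lemmas 1–3 give the bound.

(b) Start a *trial* at the first good step $t\ge\nu$. If $S_t\not\subset B$, the trial fails after one step. Otherwise let $k$ be a most informative stream in $S_t$, so that $I_k\ge I_B^-$. Let $\iota$ be the first $i\ge1$ such that $W_{k,i}\ge\log A$ or $S_{t+i}\ne S_t$. The trial occupies steps $t,\dots,t+\iota$ and succeeds if $W_{k,\iota}\ge\log A$. After a failure, the next trial starts at the next good step.

A success forces an alarm. By (11), each trial succeeds with conditional probability at least $p_*$. So the expected number of trials is at most $1/p_*$.

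Condition on $\mathcal G_{t-1}$, with $S_t\subset B$. Wald's identity, the overshoot bound of Lemma 1 and (12) give
$$I_B^-E\iota\le EW_{k,\iota}\le P(\text{success})\log A+C+\sum_{i\ge1}E(W_{k,i}^+;F_i).$$
By Cauchy–Schwarz and (3), the last sum is at most
$$\sum_{i\ge1}Ci\big\{q\sqrt{\kappa(\kappa+i)}\,\rho^i\big\}^{1/2}=O(1).$$
Exactly one trial succeeds, so the trials occupy at most $\log A/I_B^-+O(1)$ steps in expectation. Every other step before the alarm is not good. By (9) and (10), the expected number of such steps is $O(1)$, uniformly in $\nu$.

(c) Work under $P_{B,1}$, and note that the sampling policy does not depend on $A$. Let $W$ be the log-likelihood walk of the successive observations of stream $k$, extended by independent increments if there are only finitely many. Then
$$R_{k,t}\le t\exp\Big\{\max_{0\le i\le j\le t}(W_j-W_i)\Big\}.$$
By the strong law, $\limsup_tt^{-1}\log R_{k,t}\le I_k\mathbf 1\{k\in B\}$. Thus $\liminf_AT_A/\log A\ge1/I_B^+$ almost surely.

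If $I_B^-<I_B^+$, then $s>q$. By Theorem 2(c), with positive probability the layout settles on $q$ least informative streams of $B$. On that event the other statistics grow linearly, so $\liminf_AT_A/\log A\ge1/I_B^-$. Fatou's lemma gives both claims. ∎

### A.3 Proof for Theorem 1

We change measure as in Yakir (1995). Write $T=T_A$ and $\Sigma_t=\sum_kR_{k,t}$. The variable $L_{k,\nu:t}$ is the density of $P_{\{k\},\nu}$ with respect to $P_\infty$ on $\mathcal F_t$. By Theorem 3(a), $T$ is finite under $P_{\{k\},\nu}$. Expanding $1=\sum_kR_{k,T}/\Sigma_T$ therefore gives
$$A\,P_\infty(T<\infty)=\sum_{\nu\ge1}P_\infty(T\ge\nu)\sum_{k=1}^KE_{\{k\},\nu}(A/\Sigma_T\mid T\ge\nu). \tag{13}$$
We show that the conditional expectations equal $\zeta_k+o(1)$ uniformly. Since $\zeta_k\ge c$, identity (13) then gives $E_\infty T<\infty$, hence $P_\infty(T<\infty)=1$, and the theorem follows.

Take any sequence of problems and pairs $(k,\nu)$ with $qA/K^3\to\infty$. Passing to a subsequence, we may assume that the densities of stream $k$ are fixed. Limits below are along this sequence, under $P_{\{k\},\nu}(\cdot\mid T\ge\nu)$. Put $N=T-\nu+1$. We have $K=o(\sqrt A)$, and Theorem 3(a) gives $EN=o(\sqrt A)$.

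*The other streams are negligible.* By Lemma 2, $\Sigma_{\nu-1}\le KU_{\nu-1}^2/q=o_P(A)$. The nonnegative process $\Sigma_t-R_{k,t}$ has drift $K-1$, and $K\,EN=o(A)$. The submartingale maximal inequality, applied conditionally on $\mathcal F_{\nu-1}$, gives
$$\max_{\nu-1\le t\le T}(\Sigma_t-R_{k,t})=o_P(A). \tag{14}$$

*An intermediate level.* Let $\tau=\inf\{t\ge\nu-1:R_{k,t}\ge\sqrt A\}$. Since $R_{k,t}\ge L_{k,\nu:t}$ for $t\ge\nu$, stream $k$ is observed $O_P(\log A)$ times in $[\nu,\tau]$. By integrability, the largest positive log-likelihood ratio among these observations is $o_P(\log A)$. Hence
$$R_{k,\tau}\le\max\{\Sigma_{\nu-1},A^{1/2+o_P(1)}\}=o_P(A).$$
Together with (14), this shows that $P(\tau<T)\to1$. Also, $b=\log(A/R_{k,\tau})$ tends to infinity in probability.

*The overshoot.* Let $W_i$ be the log-likelihood walk of the observations of stream $k$ after $\tau$. It is independent of $\mathcal F_\tau$. Let $n(t)$ count these observations through time $t$. Then
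$$R_{k,t}=e^{W_{n(t)}}\Big(R_{k,\tau}+\sum_{u=\tau}^{t-1}e^{-W_{n(u)}}\Big).$$
For $t\le T$, the sum is at most $N\sup_ie^{-W_i}=o_P(\sqrt A)$. Consequently, by (14),
$$\Sigma_T/A=e^{W_{n(T)}-b}(1+o_P(1)).$$

Let $\sigma(x)=\inf\{i:W_i\ge x\}$. The monitoring statistic lies between $R_{k,t}$ and $\Sigma_t$. So for each $\epsilon>0$, we have $\sigma(b-\epsilon)\le n(T)\le\sigma(b)$ with probability tending to one. The renewal theorem gives
$$\limsup P\{\sigma(b-\epsilon)\ne\sigma(b)\}\le P(\chi_k\le\epsilon).$$
Letting $\epsilon\downarrow0$ shows that $P\{n(T)=\sigma(b)\}\to1$. Hence $A/\Sigma_T$ converges in law to $e^{-\chi_k}$. Since $A/\Sigma_T\le1$, its mean tends to $\zeta_k$. ∎

### A.4 Proof for Theorem 4

Write $T=T^{\rm mix}$. Under $P_\infty$, each $(M_{u,t})_{t\ge u-1}$ is a nonnegative martingale with initial value at most $1$. Therefore
$$\gamma P_\infty(T<\infty)\le\sum_{u\ge1}E_\infty(M_{u,T};u\le T<\infty)\le\sum_{u\ge1}P_\infty(T\ge u)=E_\infty T.$$
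This proves (1), since $E_\infty T=\infty$ if $P_\infty(T<\infty)<1$.

For the delay, keep the term of $M_{u,t}$ with $a=2^i\in(s/2,s]$. This gives
$$M_{u,t}\ge\frac1{2a}\Big(\frac aK\Big)^se^{-a}\prod_{k\in B}L_{k,u:t}\ge e^{-3s}\Big(\frac sK\Big)^s\prod_{k\in B}L_{k,u:t}.$$
So an alarm is forced once the affected observations in at most $w$ consecutive steps have total log-likelihood ratio at least
$$b=\log\gamma+s\log(K/s)+3s.$$

Work under $P_{B,\nu}(\cdot\mid T\ge\nu)$, and divide time from $\nu$ into blocks of length $w$. List all affected observations from the start of block $i$ onward, by time and then by stream. The list is infinite by (9). Let $J_i$ be the sum $\sum_{l\le\sigma^*}I_{k_l}$ of Lemma 1 for this list and the level $b$. Its conditional mean at the start of the block is at most $b+C$.

Put $\mu_t=\sum_{k\in B\cap S_t}I_k$. The sum of $\mu_t$ over the steps of block $i$ that precede $T$ is at most $J_i$. The hypothesis on $B$ gives $\mu_t\ge I_B-Cd_t$. With $N_n=\min(T-\nu,n)$, it follows that
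$$I_BN_n\le\sum_{i\ge1}J_i\mathbf 1\{N_n\ge(i-1)w\}+C\sum_{t\ge\nu}d_t.$$
Each indicator is known at the start of its block. Put $x=(b+C)/I_B$. Taking expectations and using (9) and $I_B\ge cm$, we get
$$EN_n\le x(1+EN_n/w)+C\ell_s.$$

If $s\le q$, then $x\le C\log(K\gamma)$. If $s>q$, then $x\le C(\log\gamma+K/q)$, because $s\log(K/s)+3s\le3K$. For $C_0$ large, (2) therefore gives $x\le w/2$ and $x^2/w\le CK/q\le C\ell_s$. Hence
$$EN_n\le(x+C\ell_s)(1+2x/w)\le x+C\ell_s.$$
Let $n\to\infty$. The stated bound follows from $(K/s)^s\le\binom Ks$ and $s/m\le\ell_s$. Second-order optimality then follows from Theorem 5(a). ∎

### A.5 Proofs for Theorem 5 and Corollary 1

Consider any scheme satisfying (1). Truncating $T$ at a deterministic time increases no $D_B$. So we may assume that $T$ is bounded and that $\Gamma=E_\infty T\ge\gamma/2$.

We weight change times as in Pollak and Tartakovsky (2009). Under $\bar P_B$, draw $\nu$ with probability $P_\infty(T\ge\nu)/\Gamma$, and then draw the data from $P_{B,\nu}(\cdot\mid T\ge\nu)$. This also defines $\bar P_\emptyset$. Put
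$$N=T-\nu+1,\qquad\Delta=\sum_{t=\nu}^Td_t,\qquad Z_t=\sum_{u=1}^t\prod_{k\in B}L_{k,u:t}.$$
Then $\bar E_BN\le D_B(T)+1$. On $\mathcal F_T$, the law $\bar P_B$ has density $Z_T/\Gamma$ with respect to $P_\infty$. Its Kullback–Leibler divergence from $P_\infty$ is
$$\mathcal K_B=\Gamma^{-1}E_\infty(Z_T\log Z_T)-\log\Gamma\ge0.$$

**Lemma 4.** *With $\underline I=\min_kI_k$,*
$$I_B\bar E_BN\ge\log\gamma+\mathcal K_B+\tfrac12\underline I\,\bar E_B\Delta-C. \tag{15}$$
*For each $\epsilon\in(0,1)$, uniformly over schemes as $\gamma\to\infty$,*
$$\bar P_B\{N\le(1-\epsilon)\log\gamma/I_B\}\to0. \tag{16}$$

*Proof.* Let $F(z)=z\log z+\sqrt z$ and $\mu_t=\sum_{k\in B\cap S_t}I_k$. Note that $\mu_t\le I_B-\underline Id_t$. With $z=Z_{t-1}$,
$$E_\infty\{F(Z_t)\mid\mathcal G_{t-1}\}-F(z)\le(1+z)\mu_t+1+\log(1+z)+\rho^{|B\cap S_t|}\sqrt{1+z}-\sqrt z.$$
If $B\cap S_t\ne\emptyset$, the right side is at most $(1+z)\mu_t+C$. Otherwise it is at most $2+\log(1+z)\le(1+z)\underline I/2+C$. In both cases it is at most
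$$(1+z)(I_B-\underline Id_t/2)+C.$$
For bounded $\mathcal G_{t-1}$-measurable variables $\phi_t$, a change of measure gives
$$E_\infty\sum_{t=1}^T(1+Z_{t-1})\phi_t=\Gamma\,\bar E_B\sum_{t=\nu}^T\phi_t.$$
Summing the drift bound up to $T$ and dividing by $\Gamma$ proves (15).

For (16) we use the argument of Lai (1998). Put $n=\lfloor(1-\epsilon)\log\gamma/I_B\rfloor$ and $a=(1-\epsilon/2)\log\gamma$. The post-change log-likelihood ratio has drift at most $I_B$ and conditional variance at most $Cm$ per step. By Doob's inequality, it exceeds $a$ within $n$ steps with probability $O(1/\log\gamma)$. Off this event, a change of measure bounds the probability of $\{N\le n\}$ by
$$\frac{e^a}{\Gamma}\sum_\nu P_\infty(\nu\le T<\nu+n)\le\frac{ne^a}{\Gamma}\to0.\qquad ∎$$

*Proof of Theorem 5.* (a) The lower bound follows from (15). For the upper bound, always observe $m$ most informative streams of $B$. Apply the Shiryaev-Roberts rule with threshold $\gamma$ to their joint likelihood ratio. The martingale argument in Section A.4 gives (1), and Lemma 1 bounds the delay by $(\log\gamma+C)/I_B$.

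(b) It suffices to consider sequences of schemes with $\gamma\to\infty$ and $\max_{|B|=s}D_B\le\log\gamma/(sI)+O(1)$. By (15), $\bar E_B\Delta=O(1)$ for each such $B$. We bound the averages of $\mathcal K_B$ and $\bar E_B\Delta$ over $|B|=s$.

*Identifying the affected set.* Let $n=\lfloor\sqrt{\log\gamma}\rfloor$ and
$$\hat B=\{k:L_{k,T}\ge L_{k,(T-n)^+}\log^2\gamma\}.$$
By (16) and Markov's inequality, $\bar P_B(N\ge n,\ \Delta\le n/2)\to1$. On this event, $\hat B\ne B$ requires one of the following to occur from some starting time $u\in[\nu,T]$.

- The likelihood ratio of an unaffected stream reaches $\log^2\gamma$. Given the past at $u-1$, Ville's inequality bounds this probability by $K/\log^2\gamma$.
- The likelihood ratio of an affected stream is below $\log^2\gamma$ after at least $n/2$ observations. By (3), this has conditional probability at most $K\rho^{n/2}\log\gamma/(1-\rho)$.

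The event $\{T\ge u\}$ is known at time $u-1$, and the expected number of starting times is $\bar E_BN=O(\log\gamma)$. A union bound therefore gives $\bar P_B(\hat B=B)\to1$. The data-processing inequality gives
$$\mathcal K_B\ge\bar P_B(\hat B=B)\log\frac1{P_\infty(\hat B=B)}-\log2.$$
Since $\sum_BP_\infty(\hat B=B)\le1$, Jensen's inequality shows that the average of $\mathcal K_B$ is at least $\log\binom Ks-\log2-o(1)$.

*Finding the affected streams.* Let $\mathcal U_{k,i}=\{k\notin S_\nu\cup\dots\cup S_{\nu+i-1}\}$. For $k\in B$, this event has the same probability under $\bar P_B$ and $\bar P_{B\setminus\{k\}}$.

Fix a set $B'$ of size $s-1$, and put $K'=K-s+1$. At most $iq$ streams are observed in $i$ steps. So the average of $\bar P_{B'}(\mathcal U_{k,i})$ over $k\notin B'$ is at least $(1-iq/K')^+$.

On $\{N\ge K\}$, whose probability tends to one, we have $\Delta\ge\sum_{k\in B}\sum_{i=1}^K\mathbf 1_{\mathcal U_{k,i}}$. The average of $\bar E_B\Delta$ is thus at least
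$$s\sum_{i\ge1}\Big(1-\frac{iq}{K'}\Big)^+-o(1)\ge s\Big(\frac{K'}{2q}-1\Big)-o(1)\ge s\Big(\frac K{2q}-\frac32\Big)-o(1).$$
Averaging (15) and dividing by $sI$ proves (b).

(c) We use a change of measure in the style of Lai and Robbins (1985). The hypotheses give $I_Q<I_B$. Under $\bar P_Q$, the variable $\Delta$ counts the observations taken outside $Q$ during $[\nu,T]$. Second-order optimality at $Q$, part (a) and (15) give $\bar E_Q\Delta=O(1)$. By the chain rule, the divergence of $\bar P_Q$ from $\bar P_B$ on $\sigma(\nu)\vee\mathcal F_T$ is at most $C\bar E_Q\Delta=O(1)$.

By (16), the event $\{N>(1-\epsilon)\log\gamma/I_Q\}$ has $\bar P_Q$-probability tending to one. By data processing, its $\bar P_B$-probability is eventually at least some $p>0$ that does not depend on $\epsilon$. Combining this with (16) for $B$ and letting $\epsilon\downarrow0$, we get
$$\liminf_{\gamma\to\infty}\frac{D_B(T)}{\log\gamma}\ge\frac p{I_Q}+\frac{1-p}{I_B}>\frac1{I_B}.\qquad ∎$$

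*Proof of Corollary 1.* If $m=1$ and the affected streams are equally informative, then $I_B^-=I_B^+=I_B$. Theorem 3(a), Theorem 3(b) and Theorem 5(a) give second-order optimality.

For the converse, Theorem 1 and the monotonicity of $T_A$ in $A$ show that (1) forces $\log A\ge\log\gamma-O(1)$. If $m\ge2$, then $I_B^+<I_B$. If $m=1$ and the information numbers are unequal, then $I_B^-<I_B^+=I_B$. In both cases, Theorem 3(c) gives $\liminf_{\gamma\to\infty}D_B(T_A)/\log\gamma>1/I_B$. ∎
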